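# The Price of Batching in Partially Observable Sequential Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polynomial factors, the regret of a learner that may change its policy only at times fixed in advance. The environment has horizon $H$, $A$ actions and history-dependent dynamics, and belongs to a model class satisfying an eluder condition. For batch sizes $N_1,\dots,N_B$, let $\varepsilon_b$ solve $\prod_{j<b}\max\{1,N_j\varepsilon_b^2\}=A^H$. We give an algorithm whose $b$-th policy is $\varepsilon_b$-optimal up to a polynomial factor. We prove a matching lower bound for every choice of batch sizes, using weakly revealing partially observable MDPs (POMDPs) with two states and two observations. Consequently, $\Theta(H+\log\log K)$ batches are necessary and sufficient for $\mathrm{poly}\cdot\sqrt K$ regret in $K$ episodes, whatever the dimension of the class. The previous guarantee for POMDPs required order $\sqrt K$ batches. For large $K$ and $\log\log K\ll B\ll H/\log H$, the optimal regret is $A^{(\kappa+o(1))H/B}\sqrt K$, where $\kappa=1/(2-2\ln 2)$.

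## 1 Introduction

Reinforcement learning (RL) is often used where new policies are expensive to deploy and the state is hidden. A clinical protocol, for example, can be revised only a few times, and a patient's condition is seen only through tests. The *batch learning* constraint models the first difficulty. The learner divides its $K$ episodes into $B$ batches before it starts, and runs one policy per batch.

For multi-armed bandits, the cost of this constraint is known. The optimal regret scales as $K^{1/(2-2^{1-B})}$, so $\Theta(\log\log K)$ batches give $\sqrt K$ regret (Perchet et al., 2016; Gao et al., 2019). For tabular MDPs, $O(H+\log\log K)$ batches suffice (Zhang et al., 2022). That result explores one layer at a time and discards rarely visited states, which requires observing the states.

Xiong, Wang and Yang (2023) brought adaptivity constraints to general classes satisfying an eluder condition with parameter $d$, including POMDPs. For their model-based class, they obtain regret $\widetilde O(\sqrt{dK}+\sqrt dK/B)$, which reaches $\sqrt K$ only with order $\sqrt K$ batches. The known $K/B$ lower bound (Wang et al., 2021) is proved in a model where an adversary may choose the initial states. This leaves the following question open.

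> **What is the optimal regret of batch learning with general function approximation and partial observability, and how many batches are needed to match full adaptivity?**

The answer is given by one formula. For a *grid* of batch sizes $N_1,\dots,N_B$, define

$$
\varepsilon_b=\min\Big\{1,\ \inf\Big\{\varepsilon>0:\ \prod_{j<b}\max\{1,N_j\varepsilon^2\}\ge A^H\Big\}\Big\}. \tag{1}
$$

Thus $1=\varepsilon_1\ge\varepsilon_2\ge\cdots$. We show that $\varepsilon_b$ is the best suboptimality attainable in batch $b$, up to polynomial factors. Informally, there are $A^H$ action sequences to resolve. At accuracy $\varepsilon$, a batch of size $N$ divides the number of unresolved sequences by $N\varepsilon^2$, and in the worst case by no more.

**Table 1.** Number of policies used to obtain $\sqrt K$ regret.

| | Setting | Fixed grid | Data-dependent switches |
|---|---|---|---|
| Gao et al. (2019) | Multi-armed bandits | $\Theta(\log\log K)$ | |
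| Zhang et al. (2022) | Tabular MDPs | $O(H+\log\log K)$ | |
| Wang et al. (2021) | Linear MDPs | order $\sqrt K$ | $O(dH\log K)$ |
| Xiong et al. (2023) | $\ell_1$-eluder classes, POMDPs | order $\sqrt K$ | $\sqrt d\,\mathrm{polylog}\,K$ |
| This paper | Mixture eluder classes, POMDPs | $\Theta(H+\log\log K)$ | $O(H+\log\log K)$ |

Our contributions are as follows.

- We define the *mixture eluder condition*. It holds for weakly revealing POMDPs, coverable MDPs, and low-rank MDPs with unknown features. It also holds whenever every set of policies can be evaluated efficiently by running only those policies.
- We give an algorithm with regret $O(HB^{3/2}\sqrt{d\beta})\sum_bN_b\varepsilon_b$ on every grid, where $\beta$ is a log-bracketing number (Theorem 4.1).
- We prove that (1) is optimal on every grid (Theorem 5.1). Optimizing the grid gives the batch complexity $\Theta(H+\log\log K)$ and the sharp exponent $\kappa$ (Theorem 5.2 and Corollary 5.3).

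**Related Works.** Appendix A discusses earlier results and the techniques we borrow.

## 2 Preliminaries

**Episodic Decision Process.** The observation set $\mathcal O$ is finite but arbitrarily large, and there are $A\ge2$ actions. A trajectory is $\tau=(o_1,a_1,\dots,o_H,a_H,o_{H+1})$. Its reward $r(\tau)\in[0,1]$ is a known function; unknown rewards can be included in the observations.

A *node* of depth $h\in\{0,\dots,H\}$ is a prefix $\eta=(o_1,a_1,\dots,o_h,a_h)$. The root is $\emptyset$, and $\succ$ denotes strict extension. A model $f$ specifies the law of the next observation at every node. We write $P_f(\cdot)$ for the product of these observation probabilities along a trajectory or prefix.

**Policies and Flows.** Policies may be randomized and history-dependent. A *flow* is a function $x\ge0$ on nodes with $\sum_a x(\eta,o,a)=x(\eta)$ for every $o$ and every $\eta$ of depth below $H$. Its mass is $|x|=x(\emptyset)$, and $x(\tau)$ is its value at the last node of $\tau$.

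We identify a policy $\pi$ with the mass-one flow that multiplies its action probabilities. Its trajectory law is then $\pi(\tau)P_f(\tau)$. Deterministic policies are $\{0,1\}$-valued, and every flow is a nonnegative combination of them.

**Function Approximation.** The learner knows a model class $\mathcal F$ containing the true model $f^*$. A subscript $*$ stands for $f^*$. With $V_f$ the optimal value of $f$, define

$$
\begin{aligned}
\mathrm{TV}(f,f';x)&=\tfrac12\sum_\tau x(\tau)\,|P_f(\tau)-P_{f'}(\tau)|,\\
D(f,f';x)&=\sum_\tau x(\tau)\Big(\sqrt{P_f(\tau)}-\sqrt{P_{f'}(\tau)}\Big)^2,\\
\mathrm{gap}_f(x)&=|x|\,V_f-\sum_\tau x(\tau)P_f(\tau)r(\tau).
\end{aligned}
$$

All three are linear in $x$. For a policy, they are the total variation distance, the squared Hellinger distance and the suboptimality, and $\mathrm{TV}^2\le D$. We omit $f'$ when $f'=f^*$.

**Learning Goal.** The grid satisfies $\sum_bN_b=K$. In batch $b$, the learner runs a policy $\pi^b$ that depends only on earlier batches. Its regret is $R(K)=\sum_bN_b\,\mathrm{gap}_*(\pi^b)$.

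## 3 Mixture Eluder-Condition Class

An eluder condition says that many models cannot each fail on a policy of their own while all agreeing with the truth on the other policies. We use this property in the following form.

**Definition 3.1 (Mixture Eluder Condition).** The pair $(\mathcal F,f^*)$ satisfies the condition with parameter $d\ge1$ if, for every finite mixture $\bar\pi=\sum_j\nu_j\pi_j$ of deterministic policies with $\nu_j>0$ and all $f_j\in\mathcal F$,

$$
\min_j\mathrm{TV}(f_j;\pi_j)^2\le d\cdot\max\Big\{\frac1K,\ \max_jD(f_j;\bar\pi)\Big\}. \tag{2}
$$

The definition involves no states, features or layer structure. It follows from the usual sequential condition, and also from a purely statistical form of learnability.

**Proposition 3.2.** Each of the following implies (2) with $d=O(d_0)$, where $d_0\ge1$.

(i) For all $T\le K$, models $f^1,\dots,f^T\in\mathcal F$ and deterministic policies $\pi^1,\dots,\pi^T$: if $\sum_{i<k}D(f^k;\pi^i)\le1$ for all $k$, then $\sum_k\mathrm{TV}(f^k;\pi^k)\le\sqrt{d_0T}$.

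(ii) For every set $\Pi$ of deterministic policies and every $\epsilon\in(0,1)$, some fully adaptive learner runs at most $d_0/\epsilon^2$ episodes, all with policies in $\Pi$. Under each model in $\mathcal F$, with probability at least $3/4$, it estimates the trajectory laws of all policies in $\Pi$ to total variation $\epsilon$.

By Cauchy–Schwarz, the $\ell_1$-type condition of Xiong et al. (2023) implies (i), with a polynomially related parameter, when it is imposed on all deterministic policies. They impose it only on greedy policies, so our assumption is stronger in this respect. Appendix C verifies (2) for concrete models.

## 4 Batch Learning Problem

Our algorithm keeps one *track* for each target accuracy $\varepsilon_t$. A track stores a set $U$ of unresolved trajectories and a flow $x$ with $x\ge1$ on $U$.

**Prices.** Fix a reference model $g$ and a budget $\Delta>0$. Let $\pi_g$ be a deterministic rule that is optimal for $g$ after every history. For $\eta\ne\emptyset$, let $\mathrm{adv}_g(\eta)\ge0$ be the optimal value under $g$ just before the last action of $\eta$, minus the optimal value just after it. Set $c(\emptyset)=\Delta$ and $c(\eta)=P_g(\eta)\,\mathrm{adv}_g(\eta)$. The performance difference identity gives

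$$
\Psi_g(x):=\Delta|x|+\mathrm{gap}_g(x)=\sum_\eta c(\eta)x(\eta).
$$

Call a node *charged* if it is the root or its last action differs from that of $\pi_g$. The price $c$ vanishes at all other nodes. The *potential* of a track and the *weight* of a node are

$$
\Phi_g(U,x)=\Psi_g(x)+\sum_{\tau\in U}P_g(\tau),\qquad
w(\eta)=\sum_{\eta'\succ\eta}c(\eta')x(\eta')+\sum_{\tau\in U,\ \tau\succ\eta}P_g(\tau).
$$

Let $z\circ_h\pi_g$ be the flow that equals $z$ up to depth $h$ and then follows $\pi_g$. Let $\mathcal N$ be the bracketing number from Appendix B, and set

$$
\beta=9\log\frac{2eB\mathcal N}{\delta},\qquad
\lambda_t=12(H+1)\sqrt{dB\beta}\;\varepsilon_t,\qquad
\Delta_t=\min\{4,\ 8B\lambda_t\}.
$$

---

**Algorithm 1: Pack-and-Shrink**

Set $\mathcal V_0=\mathcal F$. For each $t\in[B]$ with $\Delta_t<4$, open track $t$ with $U$ the set of all trajectories and $x=A^H\pi_{\rm unif}$, where $\pi_{\rm unif}$ acts uniformly.

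For $b=1,\dots,B$:

1. Choose any $g\in\mathcal V_{b-1}$ and set $\Delta=\Delta_b$. An open track $t$ is *active* if $b<t$, $N_b\varepsilon_t^2>1$ and $U\ne\emptyset$.
2. **Design.** For each active track $t$, let $v$ maximize $\sum_{\eta:w(\eta)>0}w(\eta)\log(x(\eta)+v(\eta))-\Psi_g(v)$ over flows. Put
$$
z=x+v,\quad z^+=\sum_{h=0}^Hz\circ_h\pi_g,\quad Z=(H+1)^2\Phi_g(U,x),\quad
\mu^t=\frac\Delta Zz^++\Big(1-\frac\Delta Z|z^+|\Big)\pi_g.
$$
For all other $t\in[B]$, put $\mu^t=\pi_g$.
3. **Run** $\pi^b=\frac1B\sum_t\mu^t$ for $N_b$ episodes. With $L_b(f)$ the sum of $\log P_f(\tau)$ over this batch, set
$$
\mathcal V_b=\Big\{f\in\mathcal V_{b-1}:L_b(f)\ge\sup_{f'\in\mathcal V_{b-1}}L_b(f')-\beta/9\Big\}.
$$
4. **Pack.** For each active track $t$, call a deterministic policy $\pi$ *uncertain* if
$$
\sup_{f,f'\in\mathcal V_b}\mathrm{TV}(f,f';\pi)>\lambda_t\Psi_g(\pi)/\Delta.
$$
Among nonnegative combinations $y$ of uncertain policies with $y\le z$ at all charged nodes, choose one of maximal mass. A charged node is *tight* if $y=z$ there.
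5. **Shrink.** Replace $U$ by the set $U'$ of its trajectories that pass through a tight node. Replace $x$ by the following flow $x'$. It equals $y$ up to and including the first tight node on each path. Below such a node $\eta$, it equals $x$ plus the surplus $y(\eta)-x(\eta)\ge0$ routed along $\pi_g$.

---

**Theorem 4.1.** Assume (2) and fix any grid. With probability at least $1-\delta$, Algorithm 1 satisfies

$$
\mathrm{gap}_*(\pi^b)\le192(H+1)B^{3/2}\sqrt{d\beta}\;\varepsilon_b\qquad\text{for all }b\in[B].
$$

In particular, $R(K)\le192(H+1)B^{3/2}\sqrt{d\beta}\,\sum_bN_b\varepsilon_b$.

The proof is in Appendix D and has three parts.

- A mixture dominated by $\pi^b$ has small Hellinger error, so by (2) it cannot consist only of uncertain policies. Hence the packing $y$ is small, and the logarithmic design ensures that little potential lies below tight nodes.
- Any policy can be cut off just before its first tight node. By maximality of $y$, the cut policy is not uncertain. Hence the trajectories removed from $U$ are resolved for all policies at once.
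- Once the potential is small, the design covers the rest of $U$ directly.

Errors from different batches concern disjoint sets of trajectories, so they add and do not compound.

**Comparison with Previous Algorithms.** Lazy optimism switches whenever it has learned a new direction, so its switching bound grows with $d$. Layer-by-layer exploration needs observed states or features. Algorithm 1 measures progress against the $A^H$ action sequences, and $d$ affects only the accuracy.

## 5 Lower Bound and Optimal Grid

**Theorem 5.1.** Fix $A\ge2$, $H$, a grid and $b\in[B]$. For every learner, there is a POMDP with two states and two observations, whose emission matrices have smallest singular value at least $1/(3\sqrt{H+1})$, on which

$$
\mathbb E\,\mathrm{gap}_*(\pi^b)\ge\frac{\varepsilon_b}{112\sqrt{B(H+1)}}.
$$

By Lemma C.1, these POMDPs have $d$ and $\beta$ polynomial in $H$, $A$ and $\log(K/\delta)$. Their minimax regret with $B$ batches therefore equals, up to a factor $\mathrm{poly}(H,A,B,\log K)$,

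$$
\rho(K,B)=\min_{\text{grids with at most }B\text{ batches}}\ \max_b\,N_b\varepsilon_b .
$$

**Theorem 5.2.** Let $K\ge4$ and $\kappa=1/(2-2\ln2)\approx1.63$.

(a) $\rho(K,B)\ge\frac1B\max\big\{K^{1/(2-2^{1-B})},\ \min\{K,A^{H/(2B)}\sqrt K\}\big\}$.

(b) For each $Q\ge2$, there is $B\le3H\log_QA+O(\log\log K)$ with $\rho(K,B)\le Q\sqrt K+1$.

(c) If $K\ge BA^{7H}$, then $\rho(K,B)\ge A^{\kappa H/B}\sqrt{K/B}$. If $B\to\infty$ with $\log\log K=o(B)$, then $\rho(K,B)\le2A^{(\kappa+o(1))H/B}\sqrt K$.

**Corollary 5.3.**

(i) Under (2), $3H+O(\log\log K)$ batches give regret $\widetilde O(AH^{7/2}\sqrt{d\beta K})$. With $O(H\log A+\log\log K)$ batches, the regret is $\widetilde O(H^{7/2}\sqrt{d\beta K})$.

(ii) Fix $k$. Let $K$ exceed a sufficiently large polynomial in $H$, and let $A=H+\lceil\log_2K\rceil$. Expected regret at most $(AH\log K)^k\sqrt K$ on the POMDPs of Theorem 5.1 requires $B=\Omega_k(H+\log\log K)$.

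The horizon term in the tabular lower bound of Zhang et al. (2022) is $H/\log_AK$, which vanishes as $K$ grows. Under partial observability, the factor $A^{\kappa H/B}$ multiplies $\sqrt K$ however large $K$ is.

## 6 Conclusion

Equation (1) gives the optimal accuracy on every fixed grid, up to polynomial factors. It shows that adaptivity is governed by the number of action sequences rather than by the dimension of the model class.

The results have three limits. Algorithm 1 optimizes over the history tree and is not computationally efficient. Its policies are randomized, which dimension-free bounds require (Huang et al., 2022). Finally, it uses a model class, so it does not cover the value-based classes or adversarial opponents of Xiong et al. (2023).

# Appendix

## A Related Work

**RL with General Function Approximation.** Liu et al. (2022, 2023) introduced likelihood confidence sets and trajectory-level eluder conditions for POMDPs. Chen et al. (2023a) and Zhong et al. (2022) developed decoupling conditions, of which (2) is a variant. Lemma D.1 and the operator decomposition in Lemma C.1 follow the first three of these works. Coverability is due to Xie et al. (2023).

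**RL with Adaptivity Constraints.** Besides the works in Table 1, Qiao et al. (2022) obtain $O(HSA\log\log K)$ switches in tabular MDPs with $S$ states. Huang et al. (2022), Qiao and Wang (2023) and Zhang et al. (2025) explore linear MDPs in about $H$ deployments, without $\sqrt K$ regret. The survey of Yin et al. (2025) reports that the best regret algorithms for linear MDPs still use logarithmically many batches. Zhao et al. (2023) give dimension-dependent switching bounds for general value classes. He and Zhou (2026) analyze equal-size batches under coverability.

**Techniques.** Flows are the sequence form of von Stengel (1996). Logarithmic designs under a regret budget, and inductions comparing estimated and true gaps, come from contextual bandits (Agarwal et al., 2014; Simchi-Levi and Xu, 2022). Shrinking an unresolved set by sampling from it resembles the inference-dimension argument of Kane et al. (2017). Combination locks appear in the deployment lower bounds of Huang et al. (2022), and rarely entered locks in the POMDP lower bounds of Chen et al. (2023b).

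## B Definition of Bracketing Number

Let $\mathcal N$ be the smallest size of a family of functions $\bar P\ge0$ on trajectories such that

- each $P_f$ with $f\in\mathcal F$ is pointwise at most some $\bar P$;
- $\sum_\tau\pi(\tau)\bar P(\tau)\le1+1/K$ for every $\bar P$ and every policy $\pi$.

For a finite class, $\mathcal N\le|\mathcal F|$.

## C Concrete Examples

### C.1 Weakly Revealing POMDP

A POMDP with $S$ latent states has column-stochastic transition matrices $\mathbb T_{h,a}$ and emission matrices $\mathbb O_h\in\mathbb R^{\mathcal O\times S}$. It is *$\alpha$-weakly revealing* if $\sigma_S(\mathbb O_h)\ge\alpha$ for all $h$. This is the undercomplete model of Liu et al. (2022), studied by Xiong et al. (2023).

**Lemma C.1.** The class of these POMDPs satisfies (2) with $d=O(H^4S^3|\mathcal O|^2A^2/\alpha^2)$. Moreover, $\log\mathcal N=O\big(H(S^2A+S|\mathcal O|)\log(HS|\mathcal O|K)\big)$.

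### C.2 Coverable and Low-Rank MDP

Suppose that all models are Markov in $(o_h,a_h)$. Let $q_h^\pi$ be the law of $(o_h,a_h)$ under $f^*$ and $\pi$, and let $C=\max_h\sum_{o,a}\max_\pi q_h^\pi(o,a)$.

**Lemma C.2.** Condition (2) holds with $d=4(H+1)^2C$. If the true transition kernels have rank at most $k$, then $C\le kA$.

## D Proof of Theorem 4.1

We use three lemmas, proved in Appendix F.

**Lemma D.1.** With probability at least $1-\delta$, for all $b$ we have $f^*\in\mathcal V_b$ and $D(f;\pi^b)\le\beta/N_b$ for all $f\in\mathcal V_b$.

We work on this event from now on.

**Lemma D.2.** In the design step, the maximizer exists, $\mu^t$ is a policy, and $\mathrm{gap}_g(\mu^t)\le\Delta$. Every flow $y$ satisfies

$$
\sum_{\eta:w(\eta)>0}w(\eta)\frac{y(\eta)}{z(\eta)}\le\Psi_g(y). \tag{3}
$$

We prove the following statement by induction on $b$:

$$
\mathrm{TV}(f,f';\pi)\le\tfrac14\big(\Delta_b+\mathrm{gap}_*(\pi)\big)\quad\text{for all }f,f'\in\mathcal V_{b-1}\text{ and all }\pi. \tag{$\mathrm I_b$}
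$$

Within batch $b$, define $\Psi_*$ and $\Phi_*$ using $f^*$ in place of $g$, with the same $\Delta=\Delta_b$.

**Lemma D.3.** Under $(\mathrm I_b)$, every policy satisfies $\mathrm{gap}_*(\pi)\le\frac43\mathrm{gap}_g(\pi)+\frac23\Delta$. Moreover, $\Psi_g$ and $\Psi_*$ agree within a factor $2$. If $x\ge1$ on $U$, then $\Phi_g(U,x)$ and $\Phi_*(U,x)$ agree within a factor $3$.

### D.1 Progress in One Batch

Fix a batch $b$ and an active track $t$. Write $N=N_b$, $\varepsilon=\varepsilon_t$ and $\lambda=\lambda_t$. Call a set $G$ of trajectories *settled* in this batch if, for all deterministic $\pi$ and all $f,f'\in\mathcal V_b$,

$$
\tfrac12\sum_{\tau\in G}\pi(\tau)|P_f(\tau)-P_{f'}(\tau)|\le\lambda\Psi_g(\pi)/\Delta .
$$

**Lemma D.4.** Assume $(\mathrm I_b)$. Then:

(a) $x'\ge1$ on $U'$, and $\Phi_*(U',x')\le\Phi_*(U,x)/(N\varepsilon^2)$;

(b) $U\setminus U'$ is settled;

(c) if $\Phi_*(U,x)\le6N\varepsilon^2$, then $U$ is settled.

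*Proof.* By construction,

$$
z\le z^+\le\frac{BZ}{\Delta}\,\pi^b. \tag{4}
$$

**(a)** For any node $\eta$, let $\eta'$ be its longest charged prefix, possibly $\eta$ itself, and let $h$ be the depth of $\eta'$. All actions of $\eta$ after $\eta'$ follow $\pi_g$. Hence

$$
y(\eta)\le y(\eta')\le z(\eta')=(z\circ_h\pi_g)(\eta)\le z^+(\eta).
$$

For $s\ge1$, let $y_s$ be the part of the combination $y$ consisting of policies with $\Psi_g(\pi)\ge s\Delta$. Suppose $y_s\ne0$. By (4), the mixture $\bar\pi=y_s/|y_s|$ satisfies $\bar\pi\le\Gamma\pi^b$, where $\Gamma=BZ/(\Delta|y_s|)\ge1$. Thus $D(f;\bar\pi)\le\Gamma\beta/N$ for all $f\in\mathcal V_b$.

Each component $\pi_j$ of $\bar\pi$ is uncertain. By the triangle inequality, some $f_j\in\mathcal V_b$ has $\mathrm{TV}(f_j;\pi_j)>s\lambda/2$. Since $\Gamma\beta/N\ge1/K$, condition (2) gives $s^2\lambda^2/4\le d\Gamma\beta/N$. Equivalently,

$$
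\Delta|y_s|\le\frac{4dB\beta Z}{N\lambda^2s^2},
$$

which also holds when $y_s=0$. Every policy has $\Psi_g(\pi)\ge\Delta$, so

$$
\Psi_g(y)=\Delta|y_1|+\Delta\int_1^\infty|y_s|\,ds\le\frac{8dB\beta Z}{N\lambda^2}=\frac{\Phi_g(U,x)}{18N\varepsilon^2}. \tag{5}
$$

At and below a tight node we have $x'\ge x$, so $x'\ge1$ on $U'$. The surplus routed along $\pi_g$ has zero price. Since $y=z$ at tight nodes, (3) gives

$$
\Phi_g(U',x')\le\Psi_g(y)+\sum_{\eta\text{ tight}}w(\eta)\le2\Psi_g(y).
$$

Combining this with (5) and applying Lemma D.3 twice proves (a).

**(b)** If the root is tight, then $U'=U$ and there is nothing to prove. Otherwise, fix a deterministic $\pi$. Let $\pi'$ follow $\pi$ until $\pi$ is about to enter a tight node, and follow $\pi_g$ from then on.

Every charged node used by $\pi'$ is also used by $\pi$ and is not tight. In particular, $\Psi_g(\pi')\le\Psi_g(\pi)$. If $\pi'$ were uncertain, we could add a small multiple of it to $y$, contradicting maximality. Therefore

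$$
\mathrm{TV}(f,f';\pi')\le\lambda\Psi_g(\pi)/\Delta\qquad\text{for all }f,f'\in\mathcal V_b.
$$

Trajectories in $U\setminus U'$ contain no tight node, so $\pi\le\pi'$ on them. This proves (b).

**(c)** Fix a deterministic $\pi$ and $f,f'\in\mathcal V_b$. The depth-$H$ terms of (3) give $\sum_{\tau\in U}\pi(\tau)P_g(\tau)/z(\tau)\le\Psi_g(\pi)$. Since $z\ge1$ on $U$, statement $(\mathrm I_b)$ and Lemma D.3 yield

$$
\sum_{\tau\in U}\frac{\pi(\tau)P_f(\tau)}{z(\tau)}\le\Psi_g(\pi)+\mathrm{TV}(f,g;\pi)\le2\Psi_g(\pi).
$$

The same bound holds for $f'$. By (4) and the triangle inequality for $\sqrt D$, we have $D(f,f';z)\le4BZ\beta/(\Delta N)$. Cauchy–Schwarz now gives

$$
\tfrac12\sum_{U}\pi|P_f-P_{f'}|
\le\tfrac12\sqrt{D(f,f';z)}\sqrt{2\sum_U\frac{\pi(P_f+P_{f'})}{z}}
\le\sqrt{\frac{8BZ\beta}{N}\cdot\frac{\Psi_g(\pi)}\Delta}.
$$

The hypothesis and Lemma D.3 give $Z\le18(H+1)^2N\varepsilon^2$, so $8BZ\beta/N\le\lambda^2$. Since $\Psi_g(\pi)/\Delta\ge1$, the set $U$ is settled. ∎

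### D.2 Proof of Regret

If $\Delta_t=4$, then $(\mathrm I_t)$ is trivial. This includes $t=1$.

Suppose that $\Delta_t<4$ and that $(\mathrm I_b)$ holds for all $b<t$. Then $\varepsilon_t<1$. By (1), the set $J=\{b<t:N_b\varepsilon_t^2>1\}$ is nonempty and

$$
\prod_{b\in J}N_b\varepsilon_t^2=A^H.
$$

Track $t$ starts with $\Phi_*\le4A^H+A^H+A^H=6A^H$. Decreasing $\Delta$ cannot increase $\Phi_*$. By Lemma D.4(a), at the start of the last batch $b\in J$, either $U$ is empty or $\Phi_*(U,x)\le6N_b\varepsilon_t^2$.

Parts (b) and (c) therefore partition all trajectories into at most $B$ sets, each settled in some batch $b\in J$. In that batch, Lemma D.3 and $\Delta_b\ge\Delta_t$ give

$$
\Psi_g(\pi)/\Delta_b\le2\big(1+\mathrm{gap}_*(\pi)/\Delta_t\big).
$$

Since $\mathcal V_{t-1}\subseteq\mathcal V_b$, for deterministic $\pi$ and $f,f'\in\mathcal V_{t-1}$ we obtain

$$
\mathrm{TV}(f,f';\pi)\le2B\lambda_t\Big(1+\frac{\mathrm{gap}_*(\pi)}{\Delta_t}\Big)=\tfrac14\big(\Delta_t+\mathrm{gap}_*(\pi)\big).
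$$

Linearity extends this to all policies and completes the induction.

Finally, $\mathrm{gap}_g(\pi^b)\le\Delta_b$ by Lemma D.2. Lemma D.3 then gives $\mathrm{gap}_*(\pi^b)\le2\Delta_b\le16B\lambda_b$. ∎

## E Proof of the Lower Bound and the Optimal Grid

### E.1 Proof of Theorem 5.1

**Instance.** Set $\alpha=1/\sqrt{H+1}$ and $p=\varepsilon_b/(14\sqrt B)$. Draw a key $\theta\in[A]^H$ uniformly.

The latent state is *live* or *dead*. It starts live with probability $p$, and a live state survives step $h$ exactly when $a_h=\theta_h$. A dead state stays dead. Observations lie in $\{\pm1\}$, with mean $\alpha$ when live and mean $0$ when dead. The reward is $\mathbf 1\{o_{H+1}=1\}$.

The emission matrix has determinant $\alpha/2$ in absolute value and Frobenius norm at most $\sqrt2$. Its smallest singular value is therefore at least $\alpha/3$.

Let $s_\theta(\pi)$ be the probability that $\pi$ plays $\theta$ when given independent live observations. Then

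$$
\sum_\theta s_\theta(\pi)=1,\qquad \mathrm{gap}_\theta(\pi)=\frac{p\alpha}2\big(1-s_\theta(\pi)\big). \tag{6}
$$

Put $Y_i=\prod_{h\le i+1}(1+\alpha o_h)$. Let $k$ be the length of the longest common prefix of $a_{1:H}$ and $\theta$. Then

$$
P_\theta(\tau)=2^{-(H+1)}(1-p+pY_k).
$$

**Surrogate experiment.** For $j<b$, let $\ell_j$ be the largest integer $\ell\ge0$ with $A^\ell<N_j\varepsilon_b^2$, or $0$ if there is none. Let $m_j=\ell_1+\dots+\ell_j$ and $m_0=0$. By (1), $\prod_{j<b}\max\{1,N_j\varepsilon_b^2\}\le A^H$. Hence

$$
m_{b-1}\le H-1,\qquad N_j\varepsilon_b^2\le A^{\ell_j+1}. \tag{7}
$$

In the surrogate experiment, batch $j$ uses the model in which the live state always dies at step $m_j+1$. This replaces $Y_k$ by $Y_{\min\{k,m_j\}}$, so the model depends only on $\theta_{1:m_j}$. Consequently, the coordinates of $\theta$ after $m_{j-1}$ are uniform and independent of $(\theta_{1:m_{j-1}},\pi^j)$. By (6) and (7), the surrogate experiment has $\mathbb E\,s_\theta(\pi^b)\le1/A\le1/2$.

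**Comparison.** Let $M=\max_iY_i$. Under uniform observations $(Y_i)$ is a martingale, so Doob's inequality gives $\mathbb E M^2\le4(1+\alpha^2)^{H+1}\le4e$.

Bound KL divergence by $\chi^2$ divergence, and use $1-p\ge1/2$. The divergence of one surrogate episode of batch $j$ relative to a real episode is then at most

$$
2p^2\sum_\tau\pi^j(\tau)\,2^{-(H+1)}M^2\,\mathbf 1\{k>m_j\}.
$$

The event $k>m_j$ requires matching coordinates $m_{j-1}+1,\dots,m_j+1$ of $\theta$. Averaging over them contributes a factor $A^{-\ell_j-1}$. Also, $M$ depends only on the observations, and $\sum_{a_{1:H}}\pi^j(\tau)=1$ for each observation sequence.

Consider the joint law of $\theta$, the learner's random seed and the first $b-1$ batches. By the chain rule and (7), the divergence of the surrogate law relative to the real one is at most

$$
\sum_{j<b}8e\,p^2N_jA^{-\ell_j-1}\le\frac{8eBp^2}{\varepsilon_b^2}<\frac18 .
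$$

By Pinsker's inequality, the real experiment has $\mathbb E\,s_\theta(\pi^b)\le3/4$. By (6), the expected gap averaged over $\theta$ is at least $p\alpha/8$, so some key attains this value. ∎

### E.2 Proof of Theorem 5.2

Write $W=A^H$. Let $\sigma_n=\sum_{1\le j<n}(2/n-1/j)_+$. The function $u\mapsto(2/n-1/u)_+$ is nondecreasing on $(0,n]$, with integral $1-\ln2$ and maximum $1/n$. Therefore

$$
\frac1{2\kappa}-\frac1n\le\sigma_n\le\frac1{2\kappa}. \tag{8}
$$

**Lower bounds.** Fix a grid. Let $R=\max_bN_b\varepsilon_b\ge1$ and $M_b=\max_{j\le b}N_j$. For $b\ge2$, (1) gives

$$
\varepsilon_b\ge\min\{1,W^{1/(2B)}M_{b-1}^{-1/2}\}\ge M_{b-1}^{-1/2}.
$$

Thus $N_1\le R$ and $N_b\le R\sqrt{M_{b-1}}$. Induction gives $M_b\le R^{2-2^{1-b}}$. The largest batch has size at least $K/B$, and its $\varepsilon_b$ is at least $\min\{1,W^{1/(2B)}/\sqrt K\}$. These facts prove (a).

If $K\ge BW^7$, then $R\ge\sqrt{K/B}\ge W^{2\kappa}$. We claim that $N_b\le R^2W^{-2\kappa/b}$ for all $b$. Assume this for $j<b$, and set $\varepsilon=W^{2\kappa/b}/R\le1$. By (8),

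$$
\prod_{j<b}\max\{1,N_j\varepsilon^2\}\le W^{2\kappa\sigma_b}\le W.
$$

Hence $\varepsilon_b\ge\varepsilon$ and $N_b\le R/\varepsilon$, which proves the claim. It follows that $K/B\le R^2W^{-2\kappa/B}$. This is the lower bound in (c).

**Upper bounds.** Fix a target $R$. Call a sequence of positive numbers $(q_b)$ *admissible* if each entry satisfies

$$
q_b\ge R\qquad\text{or}\qquad\prod_{j<b}\max\{1,q_b^2/q_j\}\ge W.
$$

The batch sizes $N_b=\lceil R^2/q_b\rceil$ then have $\varepsilon_b\le\min\{1,q_b/R\}$, so $N_b\varepsilon_b\le R+1$. If the last entry is $R^2/K$, the sizes sum to at least $K$, and we truncate the grid at episode $K$.

For $q>1$, we build a *ramp* to $q$. Put $q^{(i)}=q^{(4/3)^i}$, and let $L\ge0$ be the least integer with $q^{(L)}\ge R$. List $q^{(L)},\dots,q^{(1)}$, repeating $q^{(i)}$ exactly $\lceil2(3/4)^i\log_qW\rceil$ times. Since $(q^{(i-1)})^2/q^{(i)}=(q^{(i)})^{1/2}$, this list followed by any number of copies of $q$ is admissible. The ramp has at most $6\log_qW+L$ entries.

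For (b), take $R=Q\sqrt K$ and $q=Q^2$, and append one copy of $q$ to the ramp. Here $L=O(\log\log K)$.

For (c), let $n_0=\lceil\sqrt B\rceil\ge4$ and $c_1=(1/(2\kappa)-1/n_0)^{-1}$. For $n\ge n_0$, take $R=W^{c_1/(2n)}\sqrt K$. Use the ramp to $W^{c_1/n_0}$, which has $O(n_0+\log\log K)$ entries. Then append $W^{c_1/\max\{j,n_0\}}$ for $j=1,\dots,n$.

The ramp makes the first $n_0$ appended entries admissible. For $j>n_0$, the required product is at least $W^{c_1\sigma_j}\ge W$ by (8). We may take $n=B-O(\sqrt B+\log\log K)$, so $c_1/(2n)=(\kappa+o(1))/B$. ∎

### E.3 Proof of Corollary 5.3

Part (i) follows from Theorems 4.1 and 5.2(b), with $Q=A$ and $Q=2$ respectively.

For (ii), we may assume $B\le A$. Put $C_1=112B^{3/2}\sqrt{H+1}\,(AH\log K)^k=A^{O_k(1)}$. The assumption on $K$ gives $C_1<\sqrt K$. Theorems 5.1 and 5.2(a) then imply

$$
A^{H/(2B)}\le C_1,\qquad K^{2^{-B-1}}\le C_1.
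$$

The first inequality gives $B=\Omega_k(H)$, which suffices if $H>\log K$. Otherwise $\log C_1=O_k(\log\log K)$, and the second inequality gives $B=\Omega_k(\log\log K)$. ∎

## F Proof of Lemmas

### F.1 Proof of Lemma D.1

Condition on the past. Write $\iota=\beta/9\ge1$ and $N=N_b\le K$. For each bracket, let $a(\bar P)=\sum_\tau\pi^b(\tau)\sqrt{\bar P(\tau)P_*(\tau)}$. By Markov's inequality and a union bound, with probability at least $1-\delta/B$, every bracket satisfies

$$
\prod\frac{\bar P}{P_*}\le e^{\iota},\qquad \prod\sqrt{\frac{\bar P}{P_*}}\le e^{\iota}a(\bar P)^N,
$$

where the products run over the batch. The first inequality shows that $f^*\in\mathcal V_{b-1}$ implies $f^*\in\mathcal V_b$.

Take $f\in\mathcal V_b$ and a bracket $\bar P\ge P_f$. The second product is at least $e^{-\iota/2}$, so $a(\bar P)\ge1-3\iota/(2N)$. In the $\pi^b$-weighted Euclidean norm,

$$
\big\|\sqrt{\bar P}-\sqrt{P_*}\big\|^2\le\frac1K+\frac{3\iota}N\le\frac{4\iota}N,\qquad
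\big\|\sqrt{\bar P}-\sqrt{P_f}\big\|^2\le\frac1K\le\frac\iota N.
$$

Hence $D(f;\pi^b)\le9\iota/N$. A union bound over $b$ completes the proof. ∎

### F.2 Proof of Lemma D.2

If $w(\eta)>0$, then $x(\eta)>0$, so the objective is finite and differentiable. It tends to $-\infty$ as $|v|\to\infty$, because $v(\eta)\le|v|$ and $\Psi_g(v)\ge\Delta|v|$. Hence a maximizer exists.

Its derivative in the direction of any flow $y$ is nonpositive, which is (3). The direction $-v$ is also feasible, so equality holds for $y=v$. Thus

$$
\Psi_g(v)\le\sum_\eta w(\eta)\le H\Psi_g(x)+(H+1)\sum_{\tau\in U}P_g(\tau).
$$

This gives $\Psi_g(z)\le(H+1)\Phi_g(U,x)$. Switching to $\pi_g$ does not increase the price, so $\Psi_g(z^+)\le Z$. In particular, $\Delta|z^+|\le Z$ and $\mathrm{gap}_g(z^+)\le Z$, which are the two claims about $\mu^t$. ∎

### F.3 Proof of Lemma D.3

The values of a policy under two models differ by at most $\mathrm{TV}$. Applying $(\mathrm I_b)$ to $\pi$ and to a true optimal policy gives

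$$
\mathrm{gap}_*(\pi)\le\mathrm{gap}_g(\pi)+\tfrac12\Delta+\tfrac14\mathrm{gap}_*(\pi).
$$

Applying it to $\pi$ and $\pi_g$ gives

$$
\mathrm{gap}_g(\pi)\le\tfrac54\mathrm{gap}_*(\pi)-\tfrac34\mathrm{gap}_*(\pi_g)+\tfrac12\Delta .
$$

These inequalities prove the first two claims. Since $x\ge1$ on $U$,

$$
\Big|\sum_{\tau\in U}\big(P_g(\tau)-P_*(\tau)\big)\Big|\le\mathrm{TV}(g;x)\le\tfrac14\Psi_*(x),
$$

which proves the third. ∎

### F.4 Proof of Proposition 3.2

**(i)** Let $\gamma=\max\{1/K,\max_jD(f_j;\bar\pi)\}$ and $T=\lceil1/\gamma\rceil\le K$. Draw $T$ independent pairs $(f^k,\pi^k)$ according to $\nu$.

By Markov's inequality, the expected number of indices $k$ with $\sum_{i<k}D(f^k;\pi^i)>1$ is at most $\gamma T(T-1)/2\le T/2$. In some realization, deleting these indices leaves at least $T/2$ pairs, and they satisfy the premise of (i). Thus $\min_j\mathrm{TV}(f_j;\pi_j)^2\le2d_0/T\le2d_0\gamma$.

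**(ii)** We use Hellinger subadditivity (Foster et al., 2024). It states that, for a universal constant $c_0$, the squared Hellinger distance between two laws of a sequence is at most $c_0$ times the expected sum, under either law, of the squared Hellinger distances between their one-step conditional laws.

Let $3\epsilon=\min_j\mathrm{TV}(f_j;\pi_j)$, which we may assume is positive. For a nonempty index set $J$, run the learner for $\{\pi_j:j\in J\}$ on $f^*$. Let $p_J$ be the expected frequency vector of the indices it plays.

For each $j\in J$, the output distinguishes $f_j$ from $f^*$, so the two transcript laws have total variation at least $1/2$. Subadditivity gives

$$
\sum_ip_J(i)\,D(f_j;\pi_i)\ge\frac{\epsilon^2}{4c_0d_0}\qquad\text{for all }j\in J.
$$

Starting from $\nu$, repeatedly subtract the largest multiple of $p_J$ that leaves a nonnegative vector, where $J$ is the current support. Each step removes an index. This writes $\nu$ as a convex combination of vectors $p_J$ along a decreasing chain of nonempty sets. An index $j$ in the last set belongs to all of them, so $D(f_j;\bar\pi)\ge\epsilon^2/(4c_0d_0)$. ∎

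### F.5 Proof of Lemma C.1

**Operators.** Let $p_f(\eta)=(P_f(\eta,o))_{o\in\mathcal O}$. For $\eta$ of depth $h-1$, this vector lies in the column space of $\mathbb O_h^f$, and

$$
p_f(\eta,o,a)=M_h^f(o,a)\,p_f(\eta),\qquad
M_h^f(o,a)=\mathbb O^f_{h+1}\mathbb T^f_{h,a}\,\mathrm{diag}\big(\mathbb O^f_h(o|\cdot)\big)(\mathbb O^f_h)^\dagger .
$$

Define seminorms by $n_{f,H}=\|\cdot\|_1$ and $n_{f,h-1}(v)=\sum_o\max_an_{f,h}(M_h^f(o,a)v)$. Stochastic matrices do not increase the $\ell_1$ norm. Backward induction therefore gives $n_{f,h}(\mathbb O^f_{h+1}u)\le\|u\|_1$ and $n_{f,h-1}(v)\le\|(\mathbb O_h^f)^\dagger v\|_1$. Hence $n_{f,h}\le\gamma\|\cdot\|_1$ for all $h$, where $\gamma=\sqrt S/\alpha\ge1$.

**Error decomposition.** Put

$$
T_h=\sum_{\eta\text{ of depth }h}\pi(\eta)\,n_{f,h}\big(p_f(\eta)-p_*(\eta)\big).
$$

Then $T_H=2\mathrm{TV}(f;\pi)$ and $T_h\le2\gamma\,\mathrm{TV}(f;\pi)$. Let $E_0=T_0$, and for $h\ge1$ let

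$$
E_h=\sum_{(\eta,o,a)\text{ of depth }h}\pi(\eta,o,a)\,n_{f,h}\big((M_h^f-M_h^*)(o,a)\,p_*(\eta)\big).
$$

We have $(p_f-p_*)(\eta,o,a)=M^f_h(o,a)(p_f-p_*)(\eta)+(M^f_h-M^*_h)(o,a)p_*(\eta)$. The first term contributes at most $T_{h-1}$ in total, so $|T_h-E_h|\le T_{h-1}$. With $E(f;\pi)=\sum_{h=0}^HE_h$, this gives

$$
2\,\mathrm{TV}(f;\pi)\le E(f;\pi)\le4(H+1)\gamma\,\mathrm{TV}(f;\pi). \tag{9}
$$

Form a space with one coordinate for the root and one copy of the column space of $\mathbb O_h^*$ for each $(h,o,a)$. Its dimension is $m=HS|\mathcal O|A+1$. Let $v_\emptyset$ be the unit vector of the root coordinate, and let $v_{(\eta,o,a)}$ be $p_*(\eta)$ placed in the corresponding copy. These vectors do not depend on $f$, and

$$
E(f;\pi)=\sum_\eta\pi(\eta)\,n_f(v_\eta)
$$

for a seminorm $n_f$ on this space.

**Mixtures.** The set $\mathcal Y=\{\sum_\eta s_\eta\bar\pi(\eta)v_\eta:|s_\eta|\le1\}$ is the unit ball of a norm on its span. The dual norm is $\phi\mapsto\sum_\eta\bar\pi(\eta)|\phi(v_\eta)|$. Also, $n_f\le E(f;\bar\pi)$ on $\mathcal Y$.

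By Auerbach's lemma, the span has a basis contained in $\mathcal Y$ whose coordinate functionals $\phi_i$ have dual norm one. Every $v_\eta$ used by a component $\pi_j$ lies in the span. Thus

$$
E(f;\pi_j)\le E(f;\bar\pi)\cdot\sum_\eta\pi_j(\eta)\sum_i|\phi_i(v_\eta)|.
$$

The last factor has $\nu$-average at most $m$, so it is at most $m$ for some $j$. For this $j$, (9) gives

$$
\mathrm{TV}(f_j;\pi_j)\le2(H+1)\gamma m\,\mathrm{TV}(f_j;\bar\pi).
$$

This proves (2) with $d=(2(H+1)\gamma m)^2$.

**Brackets.** Round every initial, transition and emission probability up to a multiple of $\xi=1/(2K(H+1)(S+|\mathcal O|))$. Summing over latent paths gives a function $\bar P\ge P_f$. Under any policy, its mass is at most $((1+S\xi)(1+|\mathcal O|\xi))^{H+1}\le1+1/K$. Counting the rounded parameters gives the bound on $\log\mathcal N$. ∎

### F.6 Proof of Lemma C.2

Let $e_{f,h}(o,a)$ be the total variation distance between the step-$h$ transition laws of $f$ and $f^*$. Let $e_{f,0}$ be the distance between their initial laws. Then

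$$
\mathrm{TV}(f;\pi)\le\sum_{h=0}^H\mathbb E_*^\pi e_{f,h},\qquad \mathbb E_*^\pi e_{f,h}^2\le4D(f;\pi).
$$

The first inequality follows by coupling step by step. For the second, apply the triangle inequality for $\sqrt D$ through the law that uses the true marginal of $(o_h,a_h)$ and the transition of $f$. Cauchy–Schwarz gives

$$
\sum_j\nu_j\mathbb E_*^{\pi_j}e_{f_j,h}
\le\Big(\sum_{o,a}\frac{\sum_j\nu_jq_h^{\pi_j}(o,a)^2}{q_h^{\bar\pi}(o,a)}\Big)^{1/2}
\Big(\sum_j\nu_j\mathbb E_*^{\bar\pi}e_{f_j,h}^2\Big)^{1/2}
\le2\sqrt{C\max_jD(f_j;\bar\pi)}.
$$

The final bound also holds for $h=0$, since $C\ge1$. Summing over $h$ proves (2).

If the kernels have rank at most $k$, the laws of $o_h$ under all policies form a compact set spanning at most $k$ dimensions. Choose a basis of maximal volume from this set. By Cramer's rule, each law has coefficients in $[-1,1]$, so it is pointwise at most the sum of the basis laws. Hence $C\le kA$. ∎

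## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire (2014). Taming the monster: a fast and simple algorithm for contextual bandits. ICML.
- Chen, Bai, Mei (2023a). Partially observable RL with B-stability. ICLR. arXiv:2209.14990.
- Chen, Wang, Xiong, Mei, Bai (2023b). Lower bounds for learning in revealing POMDPs. ICML.
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation: an information-theoretic framework. NeurIPS.
- Gao, Han, Ren, Zhou (2019). Batched multi-armed bandits problem. NeurIPS.
- He, Zhou (2026). Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
- Huang, Chen, Zhao, Qin, Jiang, Liu (2022). Towards deployment-efficient reinforcement learning: lower bound and optimality. arXiv:2202.06450.
- Kane, Lovett, Moran, Zhang (2017). Active classification with comparison queries. FOCS.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? COLT.
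- Liu, Netrapalli, Szepesvári, Jin (2023). Optimistic MLE. STOC. arXiv:2209.14997.
- Perchet, Rigollet, Chassang, Snowberg (2016). Batched bandit problems. Annals of Statistics.
- Qiao, Wang (2023). Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR.
- Qiao, Yin, Min, Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. ICML.
- Simchi-Levi, Xu (2022). Bypassing the monster. Mathematics of Operations Research.
- von Stengel (1996). Efficient computation of behavior strategies. Games and Economic Behavior.
- Wang, Zhou, Gu (2021). Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. arXiv:2101.02195.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Xiong, Wang, Yang (2023). A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
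- Yin, Wang, Wang (2025). On the statistical complexity for offline and low-adaptive reinforcement learning with structures. arXiv:2501.02089.
- Zhang, Jiang, Zhou, Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. arXiv:2210.08238.
- Zhang, Chen, Lee, Du, Yang, Wang (2025). Deployment efficient reward-free exploration with linear function approximation. NeurIPS.
- Zhao, He, Gu (2023). A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238.
- Zhong et al. (2022). GEC: a unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.
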